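# Sharp Bounds on the Entropic Risk of Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Courtade proved lower bounds on an entropic prediction risk for generalized linear models whose cumulant function has bounded second derivative. For $k$-sparse parameters in $\mathbb R^d$ their bound is at most of order $k$, whereas the $L_2$ risk can be of order $k\ell$, where $\ell=\log(ed/k)$. We show how much of this logarithm can be recovered. In the Gaussian linear model with $n$ observations and unit noise, the entropic risk is exactly $k$ for the identity design. It is $(2+o(1))k\ell$ for a Gaussian design when $k$, $d/k$ and $n/(k\ell)$ diverge. If each entry of the Gaussian design is kept with probability $\lambda/k$, the risk has order $k\ell^{1-e^{-\lambda}}/\log\ell$, provided $\lambda$ is fixed, $d/k$ is large, $k\ge\log\ell$ and $n\ge k^2\log^5d$. The lower bounds hold for every model in the class. For strongly convex cumulant functions and arbitrary designs, we bound the entropic risk by a VC dimension. For $k\ge2$, this gives the exact worst-case order over designs with a prescribed number of nonzero entries per row.

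## 1 Introduction

Let $X\in\mathbb R^n$ depend on an unknown $\theta\in\mathbb R^d$ through the predictors $\eta_i=m_i^\top\theta$, where $m_1,\dots,m_n$ are the rows of a known design $M\in\mathbb R^{n\times d}$. In a generalized linear model (GLM), $X$ has density
$$
f(x;\theta)=\prod_{i=1}^n h_0(x_i)\exp\Big(\frac{x_i\eta_i-\Phi(\eta_i)}{s}\Big)\tag{1}
$$
with respect to a fixed product measure. Then $X_i$ has mean $\Phi'(\eta_i)$ and variance $s\Phi''(\eta_i)$. As in Lee and Courtade [1], the following is always in force.

**Assumption 1.** The cumulant function $\Phi$ is finite on $\mathbb R$ and $\Phi''\le L$.

Logistic regression is one example. Another is the *Gaussian linear model* $X=M\theta+Z$ with $Z\sim\mathcal N(0,I_n)$, for which $s=L=1$.

Write $\mathsf N(U|V)=e^{2h(U|V)}/(2\pi e)$ for conditional entropy power. It is zero unless the conditional law of $U$ almost surely has a density.

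**Definition 1.** For $1\le k\le d$, the sparse entropic prediction risk is
$$
\mathcal E_k(M)=\sup_\pi\sum_{i=1}^n\mathsf N(\eta_i|X),
$$
where $\pi$ ranges over priors with finite second moment on $\{\|\theta\|_0\le k\}$.

**Remark 2.** Up to normalization this is the risk of [1], where one conditions on $m_i^\top\hat\theta$ and minimizes over estimators. Data processing gives one inequality between the two versions. For the other, take $\hat\theta=\iota(X)v$, where $\iota:\mathbb R^n\to\mathbb R$ is a Borel injection and $v$ is orthogonal to no nonzero row.

Entropy power is at most mean squared error, so $\mathcal E_k(M)$ is at most the minimax $L_2$ risk
$$
\mathcal R_k(M)=\inf_{\hat\theta}\sup_{\|\theta\|_0\le k}\mathbb E\|M\hat\theta-M\theta\|_2^2.
$$
Corollary 4 of [1] shows that
$$
\mathcal E_k(M)\gtrsim\frac sL\max_Q\frac{\|\Lambda_Q\|_1^2}{\|\Lambda_Q\|_2^2},\tag{2}
$$
where $Q$ ranges over submatrices with at most $k$ columns and $\Lambda_Q$ lists the eigenvalues of $Q^\top Q$. The ratio in (2) never exceeds $k$.

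In the Gaussian linear model, by contrast, $\mathcal R_k(M)\asymp k\ell$ whenever the $2k$-column submatrices have bounded condition number [2, 3]. Here and below,
$$
\ell:=\log(ed/k).
$$
This paper asks how much of the factor $\ell$ belongs in (2). We find that it can be none of it, all of it, or any fractional power of it (up to a factor $\log\ell$), even among well-conditioned designs.

## 2 Main Results and Discussion

We first identify the best bound that holds for all designs of a given rank.

**Theorem 3.** *For every GLM and every design,*
$$
\mathcal E_k(M)\ge\frac sL\min\{k,\operatorname{rank}M\}.
$$
*In the Gaussian linear model, equality holds if $k\ge\operatorname{rank}M$, or if each row of $M$ has at most one nonzero entry. In particular, $\mathcal E_k(I_d)=k$.*

Thus the spectral ratio in (2) can be replaced by the rank, but no assumption of good conditioning can produce a logarithm.

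A *Bernoulli–Gaussian design of density $\rho$* has entries
$$
M_{ij}=B_{ij}G_{ij}/\sqrt{n\rho},
$$
where all $B_{ij}\sim\mathrm{Bernoulli}(\rho)$ and $G_{ij}\sim\mathcal N(0,1)$ are independent. Rescaling $M$ does not change $\mathcal E_k(M)$. Our main result is the exact rate at density of order $1/k$.

**Theorem 4.** *Fix $\lambda>0$. Suppose that $d/k$ exceeds a sufficiently large constant depending on $\lambda$, and that $k\ge\log\ell$. Let $M$ be Bernoulli–Gaussian of density $\lambda/k$.*

*(a) If $n\ge k\ell$, then for each GLM, with probability at least $1-2^{-\lfloor\sqrt{d/k}\rfloor}$,*
$$
\mathcal E_k(M)\gtrsim_\lambda\frac sL\cdot\frac{k\,\ell^{1-e^{-\lambda}}}{\log\ell}.
$$

*(b) If $n\ge k^2\log^5d$, then in the Gaussian linear model, with probability at least $1-1/d$,*
$$
\mathcal E_k(M)\lesssim_\lambda\frac{k\,\ell^{1-e^{-\lambda}}}{\log\ell}.
$$

The exponent is the limiting probability that a row meets a given set of $k$ columns. Entropy averages logarithms, so this probability appears as a power. The factor $1/\log\ell$ is the cost of reserving some coefficients to keep the predictors from having atoms at zero.

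On the event used in (b), all $2k$-column submatrices have bounded condition number, so $\mathcal R_k(M)\asymp k\ell$ for every $\lambda$. The entropic risk therefore detects structure that the $L_2$ rate does not. It is also very sensitive to $k$. At density $(\log2)/k$, if the hypotheses of (b) hold for both $k$ and $2k$, then $\mathcal E_{2k}/\mathcal E_k\asymp\ell^{1/4}$ with high probability.

Part (b) allows wide designs when $k^2\log^5d<d$. We do not know whether it holds down to $n\asymp k\ell$.

For dense designs the whole logarithm returns.

**Theorem 5.** *Fix a GLM and let $M$ have i.i.d. centered Gaussian entries.*

*(a) If $2\le k\le d$, then $\mathcal E_k(M)\gtrsim(s/L)\min\{n,k\ell\}$ with probability at least $1-2^{-\lfloor\sqrt{d/k}\rfloor}$.*

*(b) If $k\to\infty$, $d/k\to\infty$ and $k\ell/n\to0$, then $\mathcal E_k(M)\ge(2-o_{\mathbb P}(1))(s/L)k\ell$.*

*Both bounds are sharp: in the Gaussian linear model, every design satisfies*
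$$
\mathcal E_k(M)\le\min\{n,\ (1+1/\ell)(2k\ell+k\log(1+\ell))\}.\tag{3}
$$

Finally, we give an upper bound with no randomness or conditioning hypothesis. Let $\operatorname{vc}_k(M)$ be the VC dimension of the family of sets $\{i:m_i^\top u>0\}$, $\|u\|_0\le2k$.

**Theorem 6.** *If $\Phi''\ge L_0>0$, then every design satisfies $\mathcal E_k(M)\lesssim(sL/L_0^2)\operatorname{vc}_k(M)$.*

**Corollary 7.** *Let $2\le k\le d$, let $r\ge1$ be an integer, and put*
$$
\Psi=\min\{n,\ k\log(e\min\{r,d/k\})\}.
$$
*For each GLM, some $n\times d$ design with at most $r$ nonzero entries per row has $\mathcal E_k(M)\gtrsim(s/L)\Psi$. If $\Phi''\ge L_0>0$, every such design has $\mathcal E_k(M)\lesssim(sL/L_0^2)\Psi$.*

The identity design shows that neither upper bound holds for $\mathcal R_k$.

### 2.1 Related work

The closest work is [1]. For Gaussian designs, (2) and Proposition 9 there give order $\min\{n,k\}$. We know of no earlier lower bound on $\mathcal E_k$ that exceeds order $k$. Theorem 3 is a short refinement of the Fisher information approach of [1, 4], and serves here as a baseline.

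For $L_2$ risks, the rate $k\ell$ is established in [2, 3, 5], and the constant $2$ for Gaussian designs in [6, 7]. These lower bounds do not imply entropic ones, because a posterior can have large variance and small entropy. The bound (3) is a routine use of the I-MMSE identity [8], included for comparison.

Wang, Wainwright and Ramchandran [9] identified $\rho k$ as the critical parameter for support recovery with Bernoulli–Gaussian designs. Studying a fresh measurement as a random projection of the posterior is an idea used by Reeves [10]. His relative entropy bounds concern projections with added noise, whereas we need the entropy of the noiseless predictor. The sign comparison behind Theorem 6 is in the spirit of Yatracos' minimum distance method [11]. Lemma 11 uses standard debiasing [12].

## 3 Key Points of the Proofs

We normalize $s=L=1$ by replacing $X$, $\theta$ and $\Phi(t)$ with $X/\sqrt{sL}$, $\theta\sqrt{L/s}$ and $\Phi(t\sqrt{s/L})/s$. The KL divergence between natural parameters $t$ and $t'$ is then at most $(t-t')^2/2$.

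Put $D=n\rho$ and $T_i=\{j:B_{ij}=1\}$. For fixed sets $S,S'$,
$$
\operatorname{Cov}(\mathbf 1_{S\cap T_i=\emptyset},\mathbf 1_{S'\cap T_i=\emptyset})=(1-\rho)^{|S\cup S'|}\big(1-(1-\rho)^{|S\cap S'|}\big)\le\rho|S\cap S'|.\tag{4}
$$
In the proof of Theorem 4, write $q=1-e^{-\lambda}$ and let constants depend on $\lambda$.

### 3.1 A prior with anchored and hidden coefficients

Let $k=k_0+k_1$ with $k_0,k_1\ge1$. Fix a set $F$ of $k_0$ columns and $k_1$ blocks of $b$ columns, all disjoint. Draw the coordinates of $\theta_F$ independently from $\mathcal N(0,1)$. Independently choose one uniform index from each block, and call the resulting set $S$. Set $\theta_j=a\ge1$ on $S$, and set the remaining coordinates to zero.

Call row $i$ *anchored* if $T_i\cap F\ne\emptyset$. Let $X^{(i)}$ and $M^{(i)}$ omit observation $i$ and row $i$. Let $\nu_i$ be the posterior law of $S$ given $(X^{(i)},M^{(i)})$, and write $S'$ for its argument. The tuple $(\theta,X^{(i)},M^{(i)},\nu_i)$ is independent of $m_i$.

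In the lower bounds, $\mathbb P$ and $\mathbb E$ also average over $M$. The entropy $h_i:=h(\eta_i|X)$ is computed at the realized $M$.

The first lemma turns uncertainty about $S$ into entropy.

**Lemma 8.** *Fix an integer $u\ge1$, and call $S'$ far if $|(S\setminus S')\cap T_i|\ge u$. Let $A_i$ be the event that $\nu_i(S'\text{ is not far})\le1/(a\sqrt u)$. For a universal $C$,*
$$
\mathbb E\Big[\big(\mathbb P(A_i|M)\log(a\sqrt u)-\tfrac12\log D-h_i\big)_+\,\Big|\,i\text{ anchored}\Big]\le C+\frac{a^2(1+k\rho)}{2D}.
$$

The second shows that $S$ stays uncertain.

**Lemma 9.** *Fix $w$ blocks, let $S_w$ be the part of $S$ in them, and let $O=\{S':|S'\cap S_w|>w/2\}$. For $0<\varepsilon\le1$,*
$$
\mathbb E\nu_i(O)\le\beta_we^{(1/2+\varepsilon)a^2w}+\frac8{\varepsilon^2}\Big(\frac1D+\frac1{a^2w}\Big),\tag{5}
$$
*where $\beta_1=1/b$ and $\beta_w=(4/b)^{w/2}$ for $w\ge2$. If $1\le a^2\le(\log b)/10$, then*
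$$
\mathbb E\nu_i(O)\le\frac9{a^2w}+\frac8D.\tag{6}
$$

### 3.2 Proofs of Theorems 4(a) and 5(a)

Take $b=\lfloor\sqrt{d/k}\rfloor$. The prior uses at most $kb$ columns, so it can be placed on any of $b$ disjoint, independent groups of columns. It therefore suffices to prove each bound with probability $1/2$ for one group.

**Theorem 5(a).** If $n<k$ or $b<e^{10}$, Theorem 3 gives the claim almost surely. Otherwise take $\rho=1$, $k_0=1$, $w=k_1$, $u=\lceil k_1/2\rceil$ and $a^2=\min\{n/k,(\log b)/10\}$.

The sets that are not far are exactly those in $O$. Since $a^2w\le n=D$, Markov's inequality and (6) give $\mathbb P(A_i^c)\le17/(a\sqrt u)$. Lemma 8 then yields
$$
\mathbb E\big(\log(a\sqrt u)-\tfrac12\log n-h_i\big)_+\lesssim1.
$$
With probability at least $1/2$, the average of these deficits over $i$ is $O(1)$. Jensen's inequality gives $\sum_ie^{2h_i}\gtrsim a^2u\gtrsim\min\{n,k\ell\}$. ∎

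**Theorem 4(a).** Take $k_0=\lceil k/\log\ell\rceil\le2k/\log\ell$, $u=1$ and $a^2=(\log b)/10$. Then $a^2\asymp\ell$ and $a^2\le\ell\le D/\lambda$.

Call a block *exposed* if its chosen index $j$ satisfies $\nu_i(j\in S')>1/a$. By (6) with $w=1$, this has probability $O(1/a)$. If $T_i$ contains the chosen index of an unexposed block, then $A_i$ holds. Let $H_i=\{S\cap T_i\ne\emptyset\}$. Independence of row $i$ gives
$$
\mathbb P(H_i\setminus A_i\mid i\text{ anchored})\lesssim k_1\rho/a\lesssim1/a.
$$

The variable $\mathbb P(H_i|M)$ is independent of whether row $i$ is anchored. Its mean is
$$
1-(1-\rho)^{k_1}\ge q-\rho k_0\ge q-2\lambda/\log\ell.
$$
Averaging (4) over two independent copies of $S$ bounds its variance by $\rho k_1/b\le\lambda/b$. Hence
$$
\mathbb E[(q-\mathbb P(A_i|M))_+\mid i\text{ anchored}]\lesssim1/\log\ell,
$$
and Lemma 8 gives
$$
\mathbb E\big[(q\log a-\tfrac12\log D-h_i)_+\mid i\text{ anchored}\big]\lesssim1.\tag{7}
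$$

Rows are anchored independently with probability $\pi_0=1-(1-\rho)^{k_0}\gtrsim1/\log\ell$, and $n\pi_0\ge16$ for large $\ell$. By Chebyshev's inequality, at least $n\pi_0/2$ rows are anchored with probability at least $3/4$. By Markov's inequality, their deficits in (7) sum to $O(n\pi_0)$ with probability at least $3/4$. On both events, Jensen's inequality gives
$$
\sum_ie^{2h_i}\gtrsim\frac{n\pi_0a^{2q}}D\gtrsim\frac{k\ell^q}{\log\ell}.\qquad∎
$$

### 3.3 Proof of Theorem 4(b)

We need one event for the design on which all priors can be handled. Define
$$
\tilde M_{ij}=|M_{ij}|-\mathbb E|M_{ij}|,\qquad\chi_i(S)=\mathbf 1_{S\cap T_i=\emptyset}-(1-\rho)^{|S|}.
$$
The hypotheses ensure $\rho\le1/2$ and $\ell\le\log d$.

**Lemma 10.** *Under the hypotheses of Theorem 4(b), the following hold with probability at least $1-1/d$.*

*(i) Squared column norms lie in $[1/2,2]$ for $M$, and are at most $2$ for $\tilde M$. In either matrix, distinct columns have inner product at most $\mu:=C/(k\log^2d)$ in absolute value.*

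*(ii) For all $S,S'$ of size at most $k$,*
$$
\frac1n\sum_i\chi_i(S)\chi_i(S')\le\rho|S\cap S'|+C\ell^{-2}.
$$

Fix such an $M$ and any $k$-sparse prior. From now on let
$$
S=\operatorname{supp}\theta,\qquad p_j=\mathbb P(j\in S),\qquad\omega_j=p_j\sqrt{\log(e/p_j)},
$$
with $\omega_j=0$ if $p_j=0$. Note that $\sum_jp_j\le k$.

**Lemma 11.** *There is an estimator, depending on the prior, with $\mathbb E|\hat\theta_j-\theta_j|\lesssim\omega_j$ for every $j$.*

Separate the frequently used columns by setting
$$
J=\{j:p_j\ge\ell^{-2}\},\qquad\alpha=\frac1k\sum_{j\in J}p_j,\qquad\gamma=\alpha+\frac1\ell.
$$
We show that at most $O(\gamma n)$ rows contribute to the risk, while increasing $\alpha$ lowers the exponent.

**Step 1: one row.** Let $H$ indicate that $T_i$ meets $S\setminus J$, and put $q_i=\mathbb P(H=1)$. Define
$$
x_i=\sum_j|M_{ij}|\omega_j,\qquad y_i=\sum_{j\in J}|M_{ij}|\omega_j\le x_i.
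$$
Given $H=1$, the estimate $m_i^\top\hat\theta$ of $\eta_i$ has mean absolute error $O(x_i/q_i)$. Given $H=0$, only columns in $J$ enter $\eta_i$, so $\sum_{j\in J}M_{ij}\hat\theta_j$ has mean absolute error $O(y_i/(1-q_i))$.

Conditioning on $H$ lowers entropy by at most $\log2$. The maximum entropy bound $h(U)\le\log(2e\mathbb E|U|)$ therefore gives
$$
\mathsf N(\eta_i|X)\lesssim x_i^{2q_i}y_i^{2(1-q_i)}.\tag{8}
$$

**Step 2: sums over rows.** Cauchy–Schwarz and concavity give $\|\omega\|_1^2\le k\sum_jp_j\log(e/p_j)\le k^2\ell$. The definition of $J$ gives $\|\omega_J\|_1^2\lesssim\alpha^2k^2\log\ell$. Since $p\log(e/p)$ increases to $1$ on $(0,1]$,
$$
\|\omega\|_2^2\le\alpha k+k\ell^{-2}\log(e\ell^2)\lesssim\gamma k.
$$
We have $(\mathbb E|M_{ij}|)^2\le\rho/n$. Thus Lemma 10(i) implies, for $v\ge0$ and $I\subseteq[n]$,
$$
\sum_{i\in I}\Big(\sum_j|M_{ij}|v_j\Big)^2\le\frac{2\rho|I|}n\|v\|_1^2+4\|v\|_2^2+2\mu\|v\|_1^2.
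$$
Take $v=\omega$ and $v=\omega_J$, and use $\mu k^2\ell\lesssim k/\ell$, to obtain
$$
\sum_{i\in I}x_i^2\lesssim k\Big(\frac{|I|}n\ell+\gamma\Big),\qquad\sum_{i\in I}y_i^2\lesssim k\Big(\frac{|I|}n\alpha^2\log\ell+\gamma\Big).\tag{9}
$$

**Step 3: few rows contribute.** Average Lemma 10(ii) over two independent copies of $S$:
$$
\frac1n\sum_i\big(\mathbb P(S\cap T_i=\emptyset)-\mathbb E(1-\rho)^{|S|}\big)^2\le\rho\sum_jp_j^2+C\ell^{-2}\lesssim\gamma.
$$
Let $I_0=\{i:\mathsf N(\eta_i|X)>0\}$. For $i\in I_0$, the predictor has no atom at zero, so $\mathbb P(S\cap T_i=\emptyset)=0$. Since $\mathbb E(1-\rho)^{|S|}\ge e^{-2\lambda}$, it follows that $|I_0|\lesssim\gamma n$.

**Step 4: the exponent.** The same averaging for $S\setminus J$ gives
$$
\frac1n\sum_i(q_i-\bar q)^2\lesssim\ell^{-2},\qquad\bar q:=1-\mathbb E(1-\rho)^{|S\setminus J|}.
$$
Put $c=\lambda e^{-\lambda}$. Jensen's inequality and $\log(1-\rho)\ge-\rho-\rho^2$ show that
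$$
\bar q\le1-(1-\rho)^{(1-\alpha)k}\le q-c\alpha+\lambda^2/k.
$$
Set $q_*=q-c\alpha+(1+\lambda^2)/\log\ell$. This lies in $(0,1)$ for large $\ell$, because $c<q$. Also $q_*\ge\bar q+1/\log\ell$, because $k\ge\log\ell$.

The set $I_1=\{i:q_i>q_*\}$ therefore has $|I_1|/n\lesssim(\log\ell)^2/\ell^2\lesssim1/\ell$. By (8) and (9), these rows contribute $O(k)$.

For $i\in I_0\setminus I_1$, we may replace $q_i$ by $q_*$ in (8), since $y_i\le x_i$. Put $t=\alpha\log\ell$, so that $\gamma\le(1+t)/\log\ell$. Hölder's inequality, (9) and Step 3 give
$$
\sum_{i\in I_0\setminus I_1}\mathsf N(\eta_i|X)\lesssim(\gamma k\ell)^{q_*}\big(\gamma k(1+t)\big)^{1-q_*}\lesssim\frac{k\ell^q}{\log\ell}(1+t)^2e^{-ct}.
$$
The factor $(1+t)^2e^{-ct}$ is bounded, and $k\lesssim k\ell^q/\log\ell$. ∎

## 4 Appendix

This section contains the remaining proofs.

### 4.1 Proof of Theorem 3

Let $Q$ consist of $\min\{k,\operatorname{rank}M\}$ linearly independent columns, and give their coefficients the prior $\mathcal N(0,\beta^2I)$. The posterior has density $e^{-\psi}$ with
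$$
\beta^{-2}I\preceq\nabla^2\psi\preceq H:=Q^\top Q+\beta^{-2}I.
$$
For a nonzero row $\bar m_i$ of $Q$, put $c_i=\bar m_i^\top H^{-1}\bar m_i$ and $v=H^{-1}\bar m_i/c_i$. Write the coefficient vector as $\eta_iv+\zeta$ with $\zeta\perp\bar m_i$.

Given $(X,\zeta)$, the negative log-density of $\eta_i$ has second derivative at most $v^\top Hv=1/c_i$. Integration by parts bounds its Fisher information by $1/c_i$. Stam's inequality [13] says that entropy power is at least inverse Fisher information, so
$$
\mathsf N(\eta_i|X)\ge\mathsf N(\eta_i|X,\zeta)\ge c_i.
$$
Finally, $\sum_ic_i=\operatorname{Tr}(QH^{-1}Q^\top)\to\operatorname{rank}Q$ as $\beta\to\infty$.

In the Gaussian linear model, least squares gives $\mathcal E_k(M)\le\operatorname{rank}M$. Suppose that each row has at most one nonzero entry. A row using column $j$ contributes zero unless $\mathbb P(\theta_j\ne0)=1$, and at most $k$ columns have this property. By least squares, the rows using any one column contribute at most $1$ in total. ∎

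### 4.2 Proof of Lemma 8

Condition throughout on a pattern $T_i$ that meets $F$. Let $g$ be the density of $\eta_i$ given $(X^{(i)},M)$. Then $g=\sum_{S'}\nu_i(S')g_{S'}$, where $g_{S'}$ additionally conditions on $S=S'$.

*A bound for every $S'$.* If a density $e^{-\psi}$ on $\mathbb R$ has $\psi''\le\kappa$, then for every $t$,
$$
1\ge e^{-\psi(t)}\int e^{-\psi'(t)x-\kappa x^2/2}\,dx\ge e^{-\psi(t)}\sqrt{2\pi/\kappa}.
$$
Let $v$ be the unit vector in the direction of $m_i$ restricted to $F$. Apply this inequality to the posterior of $v^\top\theta$, conditioning also on the component of $\theta_F$ orthogonal to $v$. We may take $\kappa=1+\|M^{(i)}v\|_2^2$. Averaging over that component gives
$$
\sup g_{S'}\le\sqrt D\,K,\qquad K:=\frac{\sqrt\kappa}{\|(G_{ij})_{j\in F\cap T_i}\|_2},\qquad\mathbb E[\kappa|m_i]\le2.\tag{10}
$$

*A bound for far $S'$.* The function $g_{S'}$ depends on row $i$ only through entries indexed by $F\cup S'$. The entries indexed by $(S\setminus S')\cap T_i$ add to $\eta_i$ an independent Gaussian of variance at least $a^2u/D$. Integrating over these entries and using $\int g_{S'}=1$ shows that
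$$
U:=\frac{a\sqrt u}{\sqrt D}\sum_{S'\text{ far}}\nu_i(S')g_{S'}(\eta_i)\qquad\text{satisfies}\qquad\mathbb EU\le1.
$$

Together these bounds give
$$
g(\eta_i)\le\sqrt D\,(a\sqrt u)^{-\mathbf 1_{A_i}}(U+K).
$$
At fixed $M$, the KL bound gives $I(\eta_i;X_i|X^{(i)})\le\mathbb E[\eta_i^2|M]/2$. Consequently,
$$
h_i\ge\mathbb P(A_i|M)\log(a\sqrt u)-\tfrac12\log D-\mathbb E\big[\log(1+U+K)+\eta_i^2/2\,\big|\,M\big].
$$
The last term is nonnegative, so it bounds the positive part in the lemma. For any $j\in F\cap T_i$,
$$
1+U+K\le(1+U)(1+\sqrt\kappa)(1+1/|G_{ij}|),
$$
and the logarithm of each factor has bounded mean. Finally, averaging over anchored patterns gives
$$
\mathbb E[\eta_i^2\mid i\text{ anchored}]\le(1+k_0\rho+a^2k_1\rho)/D\le a^2(1+k\rho)/D.\qquad∎
$$

### 4.3 Proof of Lemma 9

Regard $\nu_i$ as a fixed function of $(X^{(i)},M^{(i)})$. Define a law $\mathbb Q$ by keeping the law of $(\theta,M)$, but generating the data with the coordinates in $S_w$ set to zero. Under $\mathbb Q$, the set $S_w$ is independent of $\nu_i$. A union bound over subsets of the blocks gives $\mathbb E_{\mathbb Q}\nu_i(O)\le\beta_w$.

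Put $v=M^{(i)}\theta_{S_w}$ and $\mathcal L=\log(d\mathbb P/d\mathbb Q)$. Under $\mathbb P$, given $(\theta,M)$, the variable $\mathcal L$ has mean at most $\|v\|_2^2/2$ and variance at most $\|v\|_2^2$. Moreover,
$$
\mathbb E\|v\|_2^2\le a^2w,\qquad\operatorname{Var}\|v\|_2^2\le\frac{3na^4\,\mathbb E[\mathrm{Bin}(w,\rho)^2]}{D^2}\le\frac{3a^4w^2}D.
$$
Apply Chebyshev's inequality first to the event $\|v\|_2^2>(1+\varepsilon)a^2w$, and then to $\mathcal L$ on its complement. For $t=(1/2+\varepsilon)a^2w$, this gives
$$
\mathbb P(\mathcal L>t)\le\frac3{\varepsilon^2D}+\frac8{\varepsilon^2a^2w}.
$$
Now (5) follows from $\mathbb E\nu_i(O)\le e^t\mathbb E_{\mathbb Q}\nu_i(O)+\mathbb P(\mathcal L>t)$. For (6), take $\varepsilon=1$ and use $\beta_w\le b^{-w/4}\le e^{-5a^2w/2}$. ∎

### 4.4 Proofs of Lemmas 10 and 11

**Lemma 10.** Let $\xi,\xi'$ be independent entries of $\sqrt D M$, or of $\sqrt D\tilde M$. They are centered, and for integers $p\ge2$,
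$$
\mathbb E|\xi\xi'|^p\le\rho^2C^pp!,\qquad\mathbb E|\xi|^{2p}\le\rho C^pp!.
$$
Apply Bernstein's inequality and a union bound over columns. With probability at least $1-1/(2d)$, all inner products of distinct columns are
$$
O\big(\sqrt{(\log d)/n}+(\log d)/D\big),
$$
and all squared norms are within $O(\sqrt{(\log d)/D}+(\log d)/D)$ of their means. These means equal $1$ for $M$ and are at most $1$ for $\tilde M$. Since $D\ge\lambda k\log^5d$, part (i) follows.

For (ii), the summands are independent and lie in $[-1,1]$, and (4) bounds their means. There are at most $e^{2k\ell}$ pairs of sets. With probability at least $1-1/(2d)$, Hoeffding's inequality bounds all deviations by $O(\sqrt{k(\log d)/n})=O(\ell^{-2})$. ∎

**Lemma 11.** Divide coordinate $j$ of $M^\top X$ by the squared norm of column $j$. The result is $Y=\Gamma\theta+W$, where $\Gamma$ has unit diagonal and off-diagonal entries at most $2\mu$ in absolute value. Each $W_j$ is centered Gaussian with variance at most $2$, and $W$ is independent of $\theta$.

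Let $\theta^\circ$ minimize $\|Y-\Gamma\theta^\circ\|_\infty$ over $k$-sparse vectors, and put $\delta=\theta^\circ-\theta$. For large $d$,
$$
\|\Gamma\delta\|_\infty\le2\|W\|_\infty,\qquad\|(I-\Gamma)\delta\|_\infty\le4k\mu\|\delta\|_\infty\le\tfrac12\|\delta\|_\infty.
$$
Hence $\|\delta\|_\infty\le4\|W\|_\infty$. The estimate $\tilde\theta=\theta^\circ+Y-\Gamma\theta^\circ=\theta+W+(I-\Gamma)\delta$ therefore satisfies
$$
|\tilde\theta_j-\theta_j|\le\xi_j:=|W_j|+16k\mu\|W\|_\infty.
$$
Since $k\mu\sqrt{\log d}\le1$, we have $\mathbb P(\xi_j>t)\le2e^{-c't^2}$ for a universal $c'>0$.

Set $\hat\theta_j=\tilde\theta_j\mathbf 1\{|\tilde\theta_j|>t_j\}$, where $t_j=C\sqrt{\log(e/p_j)}$ and $C$ is large. If $p_j=0$, set $\hat\theta_j=0$. As $\xi_j$ is independent of $\theta$,
$$
\mathbb E|\hat\theta_j-\theta_j|\le p_j(t_j+\mathbb E\xi_j)+\mathbb E[\xi_j\mathbf 1_{\xi_j>t_j}]\lesssim\omega_j.\qquad∎
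$$

### 4.5 Proofs of Theorem 5(b) and (3)

**Theorem 5(b).** Fix $\varepsilon\in(0,1/10)$. Use the prior of Section 3.1 with
$$
\rho=1,\quad b=\lfloor d/k\rfloor,\quad k_0=\lceil\varepsilon k\rceil,\quad a^2=2(1-3\varepsilon)\log b.
$$
Let $\sigma_0^2=a^2k_1/n$, and let $\varphi$ be the centered Gaussian density of variance $\sigma^2=(1+\varepsilon)\sigma_0^2$.

Now call $S'$ *far* if both $|S\cap S'|\le\varepsilon^2k_1$ and $\|\theta_F\|_2^2\le\varepsilon^2a^2k_1$. Put $\delta_i=\nu_i(S'\text{ is not far})$. For $w=1$, the first term in (5) is at most $b^{-\varepsilon}$. Summing (5) over blocks and applying Markov's inequality to the two conditions gives $\mathbb E\delta_i\lesssim_\varepsilon a^{-2}$.

With $g$ as in Section 4.2, write $g(\eta_i)/\varphi(\eta_i)=U+U'$, where $U$ collects the far terms.

Condition on $(\theta,X^{(i)},M^{(i)})$ and fix a far $S'$. Write $\eta_i=\xi+\zeta$, where $\xi=a\sum_{j\in S\setminus S'}M_{ij}$. Then $\xi$ is Gaussian, independent of $(\zeta,g_{S'})$, with variance $\sigma_1^2\in[(1-\varepsilon^2)\sigma_0^2,\sigma_0^2]$. The variable $\zeta$ is centered Gaussian with variance at most $2\varepsilon^2\sigma_0^2$. The ratio of the $\mathcal N(\zeta,\sigma_1^2)$ density to $\varphi$ is everywhere at most
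$$
\frac\sigma{\sigma_1}\exp\Big(\frac{\zeta^2}{2\varepsilon\sigma_0^2}\Big).
$$
Integrating against $g_{S'}$ and then averaging over $\zeta$ gives
$$
\mathbb EU\le\sqrt{\frac{1+\varepsilon}{(1-\varepsilon^2)(1-2\varepsilon)}}=1+O(\varepsilon).
$$

For the remaining terms, (10) gives
$$
U'\lesssim(a\delta_i)(\sqrt kK)\exp(\eta_i^2/2\sigma^2).
$$
Here $a\delta_i\to0$ in $L^1$, and $\mathbb E[kK^2]\le2k/(k_0-2)$ is bounded. The variable $\eta_i^2/\sigma^2$ is bounded in $L^2$. Thus $U'\to0$ in probability and $\log(1+U'/\varepsilon)$ is bounded in $L^2$, so the mean of this logarithm tends to zero.

Use $U+U'\le(U+\varepsilon)(1+U'/\varepsilon)$, Jensen's inequality, and $\sigma_0^2\le\mathbb E\eta_i^2\to0$. These give
$$
\begin{aligned}
\mathbb Eh_i&\ge-\mathbb E\log\varphi(\eta_i)-\log(\mathbb EU+\varepsilon)-\tfrac12\mathbb E\eta_i^2-o(1)\\
&\ge\tfrac12\log(2\pi e\sigma_0^2)-O(\varepsilon)-o(1).
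\end{aligned}
$$
Hence $\mathbb E\sum_i\mathsf N(\eta_i|X)\ge(1-O(\varepsilon)-o(1))a^2k_1$.

This sum is at most $\mathbb E[\|M\theta\|_2^2\mid M]$, which divided by $a^2k_1$ tends to $1$ in $L^1$. Apply Markov's inequality to their nonnegative difference. With probability $1-O(\sqrt\varepsilon)-o(1)$, the sum is at least $(1-\sqrt\varepsilon-o(1))a^2k_1$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

**The bound (3).** The estimator $X$ of $\eta=M\theta$ gives $\mathcal E_k(M)\le n$.

Fix a prior, and let $S$ be a $k$-set containing $\operatorname{supp}\theta$, chosen as a function of $\theta$. Let $m(t)$ and $m_S(t)$ be the minimum mean squared errors for $\eta$ from $\sqrt t\,\eta+Z$, without and with knowledge of $S$. The identity $\frac d{dt}I(\eta;\sqrt t\,\eta+Z)=m(t)/2$ of [8], together with its conditional version, gives
$$
\int_0^1(m(t)-m_S(t))\,dt=2I(S;X)\le2k\ell.
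$$
The integrand is nonnegative. Moreover $m(t)\ge m(1)$, and $m_S(t)\le k/t$ by least squares. Restricting the integral to $[1/(1+\ell),1]$ bounds $m(1)$ by the second expression in (3). Finally, $\sum_i\mathsf N(\eta_i|X)\le m(1)$. ∎

### 4.6 Proofs of Theorem 6 and Corollary 7

**Theorem 6.** After normalization, $\Phi''\ge c:=L_0/L$. Fix a prior and let $\theta'$ be a conditionally independent copy of $\theta$ given $X$. Put $\Delta_i=m_i^\top(\theta'-\theta)$ and $\tau_i=\mathbb E|\Delta_i|$. Then
$$
h(\eta_i|X)=h(\eta_i|X,\theta')\le h(\Delta_i)\le\log(2e\tau_i),
$$
so it suffices to bound $\|\tau\|_2^2$.

Let $Z_i=X_i-\Phi'(\eta_i)$. Given $X$, the pair $(\theta,\theta')$ is exchangeable, so $\mathbb E[X_i\operatorname{sgn}\Delta_i]=0$ and
$$
\mathbb E[Z_i\operatorname{sgn}\Delta_i]=\tfrac12\mathbb E|\Phi'(m_i^\top\theta')-\Phi'(m_i^\top\theta)|\ge c\tau_i/2.
$$
The sets $\{i:\Delta_i>0\}$ and $\{i:\Delta_i<0\}$ belong to the family $\mathcal C$ defining $\operatorname{vc}_k(M)$. Hence
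$$
\frac c2\|\tau\|_2^2\le2\,\mathbb E\max_{A\in\mathcal C}\Big|\sum_{i\in A}\tau_iZ_i\Big|.
$$
For independent uniform signs $\epsilon_i$ and fixed $z\in\mathbb R^n$, Dudley's entropy bound for VC classes [14] states that
$$
\mathbb E\max_{A\in\mathcal C}\Big|\sum_{i\in A}\epsilon_iz_i\Big|\lesssim\sqrt{\operatorname{vc}_k(M)}\,\|z\|_2.
$$
Given $\theta$, the $Z_i$ are independent and centered, with variance at most $1$. Symmetrization therefore gives $c\|\tau\|_2^2\lesssim\sqrt{\operatorname{vc}_k(M)}\|\tau\|_2$. Undoing the normalization proves the claim. ∎

**Corollary 7.** Put $r'=\min\{r,d/k\}$. Suppose that $v>2k$ rows are shattered. They involve $d'\le\min\{d,rv\}$ columns, and $d'>2k$ because homogeneous halfspaces in $\mathbb R^{2k}$ have VC dimension $2k$. Sauer's lemma, applied on each support, gives
$$
2^v\le\binom{d'}{2k}\Big(\frac{ev}{2k}\Big)^{2k}.
$$
For $z=v/(2k)$, this implies $2^z\le e^2z^2r'$, so $v\lesssim k\log(er')$. Also $v\le n$. Theorem 6 now gives the upper bound.

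For the lower bound, if $n<k$ or $r'<2$, apply Theorem 3 to the matrix with ones on its diagonal and zeros elsewhere. Otherwise, Theorem 5(a) supplies an $\lfloor n/k\rfloor\times\lfloor r'\rfloor$ matrix $M_0$ with
$$
\mathcal E_2(M_0)\gtrsim\min\{n/k,\log(er')\}.
$$
Place $\lfloor k/2\rfloor$ copies of $M_0$ along the diagonal and pad with zeros. Under a product prior the blocks are independent, so their entropic risks add. ∎
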